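# A short analysis of two simple algorithms for bin covering

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the theorem of Csirik, Frenk, Labbé and Zhang that their Improved Simple heuristic for bin covering has asymptotic worst case ratio $3/4$. One rounding inequality replaces their case analysis of the optimal packing. The same inequality gives the ratio $2/3$ of their Simple heuristic.

## 1 Introduction

An instance of *bin covering* is a list $L$ of items $a$ with sizes $0<s(a)<1$. A bin is *filled* if its items have total size at least 1, and the aim is to fill as many bins as possible. Write $OPT(L)$ for the optimum and $A(L)$ for the number of bins filled by an algorithm $A$. The *asymptotic worst case ratio* of $A$ is

$$R_A:=\liminf_{m\to\infty}\ \min\left\{\frac{A(L)}{m}\ \Big|\ OPT(L)=m\right\}.$$

Csirik, Frenk, Labbé and Zhang [3] introduced the heuristics Simple ($SI$) and Improved Simple ($ISI$). Their main theorem is $R_{ISI}=3/4$, and its difficult half is the estimate $ISI(L)\ge\frac34 OPT(L)-3$. They prove it by dividing the bins of an optimal packing into five classes and bounding the numbers of these bins through two successive distinctions of four cases each.

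Here we prove

$$ISI(L)\ge \frac34\,OPT(L)-\frac74$$

for every list, using nothing about an optimal bin except that it is filled. The whole proof of $R_{ISI}=3/4$ consists of Lemma 1, Lemma 4 and the example in Theorem 5. The same method shows that $SI$ has ratio $(k+1)/(k+2)$ on lists whose sizes are all strictly below $1/k$.

For a function $f$ on the items and a set $S$ of items, $f(S)$ means $\sum_{a\in S}f(a)$. We put $u^+:=\max(u,0)$. The item whose arrival makes a bin filled is the *closing item* of that bin.

## 2 Preliminary results

The ratios $2/3$ and $3/4$ were first reached, with other algorithms, by Assmann *et al.* (cf. [2]). Asymptotic approximation schemes based on linear programming were found later (cf. [4], [6]).

Related procedures occur in fair division. Hosseini *et al.* [5] adapt $SI$ and use its bound from [3]. Akrami *et al.* [1] obtain the analogue of the ratio $3/4$ with a different way of starting the bins. Li *et al.* [8] distribute items among several agents so that an agent with maximin share $\kappa$ can fill at least $\frac34\kappa-\frac74$ bins. For $ISI$ itself, the only earlier analysis known to us is that of [3].

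Three ingredients below come from [3]: the volume argument for the easy case, the separate treatment of closing items, and the worst case lists. Comparing two packings through item weights is a classical method (cf. [7]). Our weights come from the basic mixed integer rounding inequality of integer programming (cf. Nemhauser and Wolsey [9]), and the next lemma is that inequality summed over the bins. Our contribution is the choice of ranks and threshold that makes it settle both heuristics.

**Lemma 1** *Let $k$ be a positive integer, let $\frac1{k+1}\le\theta<\frac1k$, and put $g:=1-k\theta$. Give each item an arbitrary nonnegative integer* rank *$\rho(a)$, and define its* excess *by $e(a):=(s(a)-\theta\rho(a))^+$. Then*

$$(k+1)\,OPT(L)\le \rho(L)+\frac{e(L)}{g}.$$

**Proof.** Note that $0<g\le\theta$. Ranks and excesses are nonnegative, so it suffices to show that $\rho(B)+e(B)/g\ge k+1$ for every filled bin $B$. This is clear if $\rho(B)\ge k+1$. If $\rho(B)\le k$, then

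$$e(B)\ge 1-\theta\rho(B)=g+(k-\rho(B))\,\theta\ge (k+1-\rho(B))\,g. \qquad\square$$

## 3 Analysis of the two algorithms

We begin with **Simple** ($SI$), where the method is easiest to see. The analysis of $ISI$ does not depend on this part.

1. Arrange the items by nonincreasing size.
2. As long as the unpacked items have total size at least 1, open a bin with the longest initial segment of them whose total size is below 1. Call this segment the *base* of the bin. Then add items from the small end of the list until the bin is filled.

The items left at the end form the *rest*.

**Lemma 2** *If $k$ is a positive integer and all sizes in $L$ are strictly below $1/k$, then*

$$(k+1)\,OPT(L)\le (k+2)\,SI(L)+k.$$

**Proof.** Suppose first that all closing items are smaller than $1/(k+1)$. Then each filled bin has size below $(k+2)/(k+1)$, so

$$(k+1)\,OPT(L)\le (k+1)\,s(L)<(k+2)\,SI(L)+k+1.$$

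The claim follows because the outer terms are integers.

Now suppose that some closing item has size at least $1/(k+1)$. In the sorted list the bases come first, then the rest, and then the items taken from the small end. All sizes in the bases and in the rest therefore lie in $[\frac1{k+1},\frac1k)$. Hence every base has exactly $k$ items, and the rest has at most $k$.

Let $\theta$ be the smallest item size in any base. Give rank 1 to the items of the bases, the items of the rest and the closing items, and rank 0 to all others. A base item has excess $s(a)-\theta$, while the closing items and the rest have excess 0. Thus a filled bin has rank $k+1$ and excess below $1-k\theta=g$. It contributes less than $k+2$ to the bound of Lemma 1, and the rest contributes at most $k$. $\square$

**Theorem 3** *For every positive integer $k$, the asymptotic worst case ratio of $SI$ on lists with all sizes strictly below $1/k$ is $(k+1)/(k+2)$. In particular, $R_{SI}=2/3$.*

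**Proof.** Lemma 2 gives the lower bound. For the upper bound we extend an example of [3]. Given $n\ge1$ and a sufficiently small $\varepsilon>0$, take

- $k$ large items of size $\frac1{k+1}+\varepsilon$,
- $(k+1)(k+2)n+1$ medium items of size $\frac1{k+1}-k\varepsilon$,
- $(k+2)n$ tiny items of size $k(k+1)\varepsilon$.

The large items and one medium item fill a bin exactly, as do $k+1$ medium items and one tiny item. So the optimum is $(k+2)n+1$. The first bin of $SI$ receives all large items, all tiny items and one medium item. Each later bin receives $k+2$ medium items, so $SI$ fills $(k+1)n+1$ bins. Now let $n\to\infty$. $\square$

Theorem 6 of [3] states the lower bound for sizes *at most* $1/k$, but the strict inequality cannot be dropped. For $k=2$, take $2n$ items of size $\frac12$, $4n$ of size $\frac12-\varepsilon$ and $2n$ of size $2\varepsilon$, with $\varepsilon$ sufficiently small. The optimum is $3n$. However, $SI$ spends all tiny items on its first bin and puts three items into every later one, so it fills only $2n$ bins.

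We turn to **Improved Simple** ($ISI$). Let $X$, $Y$ and $Z$ consist of the items with sizes in $[\frac12,1)$, $[\frac13,\frac12)$ and $(0,\frac13)$, respectively. Number the items of $Y$ as $y_1,y_2,\dots$ by nonincreasing size. Divide $X\cup Y$ into *blocks*: each $X$-item is a block by itself, and the other blocks are $\{y_1,y_2\},\{y_3,y_4\},\dots$, the last being a single item if $|Y|$ is odd. Every block has size below 1.

**Phase 1.** As long as a block and a $Z$-item both remain, put a largest remaining block into a new bin, preferring an $X$-item in a tie. Add $Z$-items, smallest first, until the bin is filled or $Z$ runs out.

**Phase 2.** If $Z$-items remain, fill one bin after another with them (Next Fit). Otherwise pack the remaining $X$-items two to a bin and the remaining $Y$-items three to a bin.

This is the rule of [3], which compares the largest remaining $X$-item with the two largest remaining $Y$-items. We read a missing item in that comparison as having size 0.

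**Lemma 4** *For every list $L$,*

$$3\,OPT(L)\le 4\,ISI(L)+7.$$

**Proof.** Let $t$ be the size of the largest block left after Phase 1, with $t=0$ if none is left.

Suppose first that $t<2/3$. Then at most one $Y$-item reaches Phase 2. Each filled bin is either closed by a $Z$-item or consists of two $X$-items of size at most $t$, so its size is below $4/3$. Outside the filled bins there are at most one unfilled bin from Phase 1 or Next Fit, one $X$-item of size at most $t$, and one $Y$-item. Hence

$$3\,OPT(L)\le 3\,s(L)\le 4\,ISI(L)+3\left(1+\tfrac23+\tfrac12\right)<4\,ISI(L)+7.$$

Now suppose that $t\ge2/3$. Since a block is left, all of $Z$ was packed in Phase 1. We apply Lemma 1 with $k=2$, $\theta=t/2$, $g=1-t$ and

$$\rho(a):=\begin{cases}2&\text{if } a\in X,\\ 1&\text{if } a\in Y \text{ or } a \text{ is a closing item from } Z,\\ 0&\text{otherwise.}\end{cases}$$

Let $P_1,\dots,P_q$ be the blocks used in Phase 1. They have size at least $t$, and all other blocks have size at most $t$.

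A block $P$ has excess $(s(P)-t)^+$ unless it contains exactly one $Y$-item larger than $\theta$. Because $Y$ was paired in sorted order, there is at most one such block, and its excess is below $\frac12-\theta=\frac g2$. Therefore

$$e(X\cup Y)<\frac g2+\sum_{i=1}^q\bigl(s(P_i)-t\bigr). \tag{1}$$

A closing $Z$-item has excess 0, since its size is below $\frac13\le\theta$. The other $Z$-items packed with $P_i$ have excess equal to their size, and they do not suffice to fill the bin. Therefore

$$e(Z)\le\sum_{i=1}^q\bigl(1-s(P_i)\bigr). \tag{2}$$

Adding (1) and (2) gives $e(L)<(q+\frac12)g$. By Lemma 1 and integrality,

$$3\,OPT(L)\le\rho(L)+q. \tag{3}$$

To evaluate the right side, count the ranks bin by bin and add 1 for every bin of Phase 1. A filled bin of Phase 1 counts $2+1+1=4$. A filled bin of Phase 2 counts $2+2$ or $1+1+1$. What remains is at most one unfilled bin of Phase 1, one $X$-item and two $Y$-items, which together count at most $3+2+2=7$. So $\rho(L)+q\le4\,ISI(L)+7$. $\square$

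Inequality (3) corresponds to inequality (20) of [3], which is the outcome of the case analysis there. The main theorem now follows from the lists given in [3].

**Theorem 5** $R_{ISI}=3/4$.

**Proof.** Lemma 4 gives $R_{ISI}\ge3/4$. For $n\ge1$ put $\varepsilon=1/(100n)$. Let $L_n$ have two items of size $\frac13+\varepsilon$, $12n+1$ medium items of size $\frac13-2\varepsilon$, and $4n$ tiny items of size $6\varepsilon$.

The two $Y$-items and one medium item fill a bin exactly, as do three medium items and one tiny item. Thus $OPT(L_n)=4n+1$.

Since $\frac23+2\varepsilon+24n\varepsilon<1$, the only bin of Phase 1 receives both $Y$-items, all tiny items and one medium item. Phase 2 packs the other $12n$ medium items four to a bin. Thus $ISI(L_n)=3n+1$, and letting $n\to\infty$ gives $R_{ISI}\le3/4$. $\square$

## 4 Open question

With $k=3$, Lemma 1 gives the ratio $4/5$ for $SI$ when all sizes are below $1/3$. Is there a heuristic as simple as $ISI$ for which the same lemma gives $4/5$ on all lists?
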